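# Optimal Exponents for Controlling Moments of Smooth Heavy-Tailed Targets with Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion kernel Stein discrepancy (KSD) can control the moments of a heavy-tailed target. We determine how strong this control can be made by any choice of kernel. Our targets are smooth densities on $\mathbb R^D$, $D\ge2$, that decay radially at least as fast as Student's $t$ with $\nu$ degrees of freedom. Their drifts, under the Student diffusion coefficient, have bounded derivatives of every order. For a single moment of order $q\in[1,\nu)$, we find the supremum of the exponents $\gamma$ for which the moment error is $O(\mathrm{KSD}^\gamma)$ for every such target. Among KSDs that use only local evaluations of the unnormalized density and tend to zero along exact samples, the supremum is $\min\{1,2(\nu+2-q)/D\}$. If the KSD uses only the score and has growth order $r\in[q,\nu)$, it is $\min\{1,(\nu+1-q)/(\nu-r+D/2)\}$. Heavy tails therefore impose a curse of dimensionality even on the mean. Both values are approached by a Matérn kernel whose bandwidth grows with the distance from the origin. When $2q<\nu$, this kernel also approaches the optimal sample-size exponent among all error bounds computed from the score near the sample points.

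## 1 Introduction

Let $P$ be a distribution on $\mathbb R^D$ whose density is known up to a constant, and let $Q$ be an approximation to it, such as the output of a sampler. A kernel Stein discrepancy $S_P(Q)$ measures the quality of $Q$ without integrating under $P$ [Chwialkowski et al., 2016, Liu et al., 2016, Gorham and Mackey, 2017]. To turn its value into a statement about a mean or a variance, one needs an inequality

$$|\mathbb E_Qf-\mathbb E_Pf|\le C_P\,S_P(Q)^\gamma \tag{1}$$

for a polynomially growing function $f$. This article is about the largest possible $\gamma$.

Kanagawa et al. [2022] showed that the diffusion KSD of Barp et al. [2019] controls an integral probability metric (IPM) $d_{\mathcal F_q}$, and with it all moments up to order $q$. Their theory covers heavy-tailed targets such as Student's $t$. The revised version [Kanagawa et al., 2025, Theorems 3.3 and 3.4] gives bounds for Matérn kernels that deteriorate with the dimension. It explains this by the slow convergence of empirical measures in Wasserstein distance, an obstruction also known for translation-invariant kernel discrepancies [Vayer and Gribonval, 2023]. The authors leave open whether their dimension dependence is optimal, and they suspect that smaller classes of test functions admit tighter bounds.

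That obstruction says nothing about a single moment, whose Monte Carlo rate does not depend on the dimension. One might therefore expect a well-chosen kernel to give a dimension-free exponent in (1), at least for smooth targets. We show that heavy tails rule this out. Consider smooth perturbations of Student's $t$ with $\nu=4$ in dimension $100$. No KSD that is computed from local evaluations and tends to zero along exact samples satisfies (1) for the mean, on all these targets, with $\gamma>1/10$.

We make three contributions. First, for a class of smooth targets with Student-type tails, we find the optimal exponents over all kernels, both for one moment and for $d_{\mathcal F_q}$. Second, we give an explicit kernel that approaches them, and we show that the previously recommended kernels can fall short on Student's $t$ itself. Third, for moments of finite variance, we find the best rate at which any score-based diagnostic can certify the moment from $n$ exact samples.

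Our lower bounds combine Monte Carlo discretization with the fooling-function method of numerical integration [Bakhvalov, 1959, Novak, 1988]. The closest result of this type is due to Bandoni et al. [2026], who show that the tail index of a known Student measure limits the quadrature rate over a Sobolev ball of integrands. In our single-moment bound the integrand is fixed, and the fooling function is placed in the target. The insensitivity of scores to mass across low-density gaps is well known [Wenliang and Kanagawa, 2021], but our targets have no such gaps. The minimax bounds of Cribeiro-Ramallo et al. [2025] concern estimating a KSD, which is a different question from what its value implies.

## 2 Background

This section fixes the test functions, the targets and the discrepancies.

### 2.1 Notation and definitions

Throughout, $D\ge2$ and $1\le q<\nu$. We write $|\cdot|$ for Euclidean and operator norms, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\mu f=\int f\,d\mu$. The score of $P$ is $s_P=\nabla\log p$. A *unit cube* is a set $z+[0,1)^D$ with $z\in\mathbb Z^D$. Positive constants $c,C$ may change from line to line and may depend on $D$.

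**Moment functions.** A smooth $f$ is a *moment function of order $q$* if $|\nabla^jf|\le C_j\langle x\rangle^{q-j}$ for all $j\ge0$, and $R^{-q}f(R\,\cdot)$ converges locally uniformly on $\mathbb R^D\setminus\{0\}$ to a nonzero function as $R\to\infty$. Examples are $\langle x\rangle^q$ and the monomials of degree $q$.

**Pseudo-Lipschitz functions.** For integers $k,\lambda\ge1$, let

$$\mathcal F_q^{k,\lambda}=\{f\in C^k:\ |\nabla^jf(x)|\le\langle x\rangle^{q-(j\wedge\lambda)}\text{ for }1\le j\le k\}.$$

Each of these classes contains a positive multiple of every moment function of order $q$. The class $\mathcal F_q$ of Kanagawa et al. [2022] agrees with $\mathcal F_q^{3,1}$ up to constant factors, so we set $d_{\mathcal F_q}(P,Q)=\sup_{f\in\mathcal F_q^{3,1}}|Qf-Pf|$.

### 2.2 Heavy-tailed targets and the diffusion Stein operator

Our reference target $P_0$ has density $p_0\propto\langle x\rangle^{-\nu-D}$. It is a rescaled Student $t$-distribution with $\nu$ degrees of freedom. For an integer $\ell\ge1$, let $\mathcal C_{\nu,\ell}$ be the set of distributions with a positive $C^\infty$ density satisfying the next two conditions, for some finite constants $L_0,L_1,\dots$

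**Condition 2.1** (Smoothness). $|\nabla^j\log p(x)|\le L_j\langle x\rangle^{-(j\wedge(\ell+1))}$ for all $j\ge1$.

**Condition 2.2** (Dissipativity). $x\cdot s_P(x)\le-(\nu+D)+L_0\langle x\rangle^{-1}$.

The distribution $P_0$ belongs to every $\mathcal C_{\nu,\ell}$.

The diffusion Stein operator with coefficient $m$ is $T_Pg=p^{-1}\nabla\cdot(p\,m\,g)$ [Gorham et al., 2019]. The usual choice for Student's $t$ is $m=\langle x\rangle^2\mathrm{Id}$. It corresponds to the diffusion coefficient $\sigma=\langle x\rangle\mathrm{Id}$ and the drift $b=x+\langle x\rangle^2s_P/2$. For $\ell=1$, Condition 2.1 says exactly that all derivatives of $b$ of positive order are bounded. This is the case described in the abstract. Larger values of $\ell$ give smaller and more regular classes.

### 2.3 Local kernel Stein discrepancies

Let $\mathcal G$ be a reproducing kernel Hilbert space (RKHS) of $C^1$ vector fields. Then $T_Pg(x)=(g,\xi_P(x))_{\mathcal G}$ for a feature map $\xi_P$, and the Stein kernel is $h_P(x,y)=(\xi_P(x),\xi_P(y))_{\mathcal G}$. The diffusion KSD $S_P(Q)=\sup_{\|g\|_{\mathcal G}\le1}|Q\,T_Pg|$ satisfies

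$$S_P(Q)^2=\iint h_P(x,y)\,dQ(x)\,dQ(y) \tag{2}$$

whenever $Q$ integrates $h_P(x,x)^{1/2}$ [Barp et al., 2019, Theorem 1]. We consider only such $Q$.

Our lower bounds use nothing about the Stein operator beyond (2). A *KSD family* is therefore any collection $(h_P)_{P\in\mathcal C_{\nu,\ell}}$ of measurable positive semidefinite kernels with separable RKHSs, with $S_P$ defined by (2).

**Definition 2.3.** A KSD family is

- *consistent* if each $P$ integrates $h_P(x,x)^{1/2}$ and $S_P(P)=0$;
- *density-local* if $h_P(x,y)=h_{P'}(x,y)$ whenever $p/p(0)$ and $p'/p'(0)$ agree near $x$ and near $y$;
- *score-local* if the same equality holds whenever $s_P$ and $s_{P'}$ agree near $x$ and near $y$;
- of *growth order $r$* if $h_P(x,x)^{1/2}\le C_P\langle x\rangle^r$.

Let $\mathfrak D$ be the set of consistent density-local families. For $q\le r<\nu$, let $\mathfrak S_r\subset\mathfrak D$ be the set of consistent score-local families of growth order $r$.

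By the strong law in Hilbert space and its converse, consistency is equivalent to $S_P$ tending to zero almost surely along independent samples from $P$. Growth order $r$ is necessary if $r$-Wasserstein convergence is to imply $S_P\to0$, as one sees by testing on $(1-t)P+t\delta_x$.

Locality expresses computability. Without it, one could take $h_P=(f-Pf)\otimes(f-Pf)$. A diffusion KSD with any fixed coefficient and any fixed matrix-valued kernel is score-local. This remains true for higher-order Stein operators and for kernels that involve the score or its derivatives. Density-local families also include the gradient-free KSDs [Han and Liu, 2018, Fisher and Oates, 2023].

## 3 Main results

Let $\mathrm{err}_P(Q)$ be either $|Qf-Pf|$ or $d_{\mathcal F_q}(P,Q)$. A family *achieves the exponent* $\gamma$ if, for every $P\in\mathcal C_{\nu,\ell}$, there is $C_P<\infty$ such that

$$\mathrm{err}_P(Q)\le C_P\,S_P(Q)^\gamma$$

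for all $Q$ with a finite $q$-th moment and $S_P(Q)\le1$. The constant may depend on the target in any way, and the family may be designed with knowledge of $\nu$, $\ell$ and $f$.

**Theorem 3.1** (Optimal exponents). *Let $D\ge2$, $\ell\ge1$ and $1\le q\le r<\nu$, and let $f$ be a moment function of order $q$. The supremum of the achievable exponents is as follows.*

| | over $\mathfrak S_r$ | over $\mathfrak D$ |
|---|---|---|
| the single moment $f$ | $1\wedge\dfrac{\nu+\ell-q}{\nu-r+D/2}$ | $1\wedge\dfrac{2(\nu+\ell+1-q)}{D}$ |
| the metric $d_{\mathcal F_q}$ | $1\wedge\dfrac6D\wedge\dfrac{\nu+1-q}{\nu-r+D/2}$ | $1\wedge\dfrac6D\wedge\dfrac{2(\nu+1-q)}{D}$ |

**Proof.** Propositions 3.2 and 3.3 exclude larger exponents. To approach the stated values, let $\tau\downarrow D/2+1$ in Proposition 3.4. For the first row, take $k$ large and $\lambda$ as large as allowed. For the second row, take $k=3$ and $\lambda=1$. For the second column, use version (b) and let $r\uparrow\nu$. ∎

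The number $\nu-q$ of spare moments thus enters the exponent as finite smoothness normally would, although every target is infinitely differentiable.

When $\ell=1$ and $\nu\le q+2$, the two entries of the first column coincide. In that range, shrinking $\mathcal F_q$ to one moment function does not improve the exponent. When $\nu>q+2$ and $D$ is large, it does.

### 3.1 Lower bounds for every kernel

Our main construction produces one fixed target, arbitrarily close to Student's $t$, on which a given family fails at every small scale.

**Proposition 3.2** (Lower bound for one moment). *Fix a family in $\mathfrak S_r$ or in $\mathfrak D$, and let $\gamma_*$ be the corresponding entry in the first row of the table. Let $f$ be a moment function of order $q$, and let $\eta\in(0,1]$. There is $P\in\mathcal C_{\nu,\ell}$ with $p\propto p_0e^\phi$ and*

$$0\le\phi\le\eta,\qquad|\nabla^j\phi(x)|\le C_j\,\eta\,\langle x\rangle^{-\ell-1}\quad(j\ge1), \tag{3}$$

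*where $C_j$ does not depend on $\eta$, that has the following property. For some $c>0$ and every sufficiently small $\varepsilon>0$, there is an equally weighted empirical measure $Q$ with*

$$S_P(Q)\le\varepsilon\qquad\text{and}\qquad|Qf-Pf|\ge c\,\varepsilon^{\gamma_*}.$$

**Proof.** The proof is in Appendix 6.2. Its idea is that a ball of radius comparable to $R$ in the tail has room for about $R^D$ points at unit spacing. Replacing the target by that many points on the ball reduces the ball's contribution to any KSD by a factor $R^{-D/2}$. We then raise the log-density on the ball by about $R^{-\ell}$, using a function that is flat near every point. The moment changes, and the scores at the points do not. ∎

The Student diffusion mixes rapidly for these targets. Their drift is $2b=-(\nu+D-2)x+\langle x\rangle^2\nabla\phi$, and by (3) the last term is bounded and $C\eta$-Lipschitz. Hence, for $u\ge1$,

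$$2(b(x)-b(y))\cdot(x-y)+\|\sigma(x)-\sigma(y)\|_F^2+(u-2)|\sigma(x)-\sigma(y)|^2\le-(\nu-u-C\eta)|x-y|^2 .$$

For $\nu>2$ and small $\eta$, the targets therefore satisfy the growth and dissipativity conditions of Kanagawa et al. [2022], as well as uniform dissipativity of orders one and two.

For the full metric, no perturbation of the target is needed.

**Proposition 3.3** (Lower bound for $d_{\mathcal F_q}$). *Fix a family in $\mathfrak S_r$ or in $\mathfrak D$, and let $\gamma_*$ be the corresponding entry in the second row. For some $c>0$ and every sufficiently small $\varepsilon>0$, there is $Q$ with a finite $q$-th moment such that $S_{P_0}(Q)\le\varepsilon$ and $d_{\mathcal F_q}(P_0,Q)\ge c\,\varepsilon^{\gamma_*}$.*

**Proof.** See Appendix 6.3. ∎

### 3.2 A dyadic Matérn kernel matches the lower bounds

Fix a smooth radial function $\vartheta:\mathbb R^D\to[0,1]$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Define the windows

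$$\chi_0(x)=\vartheta(x/4),\qquad\chi_j(x)=\vartheta(2^{-j-2}x)-\vartheta(2^{-j+3}x)\quad(j\ge1).$$

For $\tau>D/2+1$, let $\Phi_\tau$ be the Matérn function with Fourier transform $(1+|\omega|^2)^{-\tau}$. Its RKHS is the Sobolev space $H^\tau$. Our base kernel is $K\,\mathrm{Id}$, where

$$K(x,y)=\langle x\rangle^{r-2}\langle y\rangle^{r-2}\,x\cdot y+\sum_{j\ge0}4^{j(r-1)}\chi_j(x)\chi_j(y)\,\Phi_\tau\!\Big(\frac{x-y}{2^j}\Big). \tag{4}$$

The first term is the tilted linear kernel of Kanagawa et al. [2022]. The sum has a bounded number of nonzero terms at each pair $(x,y)$, and its bandwidth near $x$ is comparable to $\langle x\rangle$.

We use the coefficient $m=\rho(x)\langle x\rangle^2\mathrm{Id}$ in two versions:

$$\text{(a)}\quad\rho=1,\qquad\qquad\text{(b)}\quad\rho(x)=\langle x\rangle^{-\nu-D}\,p(0)/p(x).$$

Version (a) is the Student diffusion. Version (b) is its gradient-free counterpart with auxiliary distribution $P_0$.

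**Proposition 3.4** (Upper bound). *Let $q\le r<\nu$ and $\tau>D/2+1$. Version (a) belongs to $\mathfrak S_r$, and version (b) belongs to $\mathfrak D$. Let $k,\lambda\ge1$ be integers, with $\lambda\le\ell$ in version (a) and $\lambda\le\ell+1$ in version (b), and let*

$$0<\gamma<\min\Big\{1,\ \frac k{\tau-1},\ \frac{\nu+\lambda-q}{\nu-r+\tau-1}\Big\}.$$

*Then, for every $P\in\mathcal C_{\nu,\ell}$ and every $Q$ that integrates $h_P(x,x)^{1/2}$,*

$$\sup_{f\in\mathcal F_q^{k,\lambda}}|Qf-Pf|\le C\max\{S_P(Q),\,S_P(Q)^\gamma\}.$$

*The constant depends on $P$ only through upper bounds on $L_0,\dots,L_{\lceil\tau\rceil+1}$.*

**Proof.** See Appendix 6.4. We split $f-Pf$ into zero-mean pieces supported on dyadic shells and solve the Stein equation on each shell separately. No Wasserstein decay assumption is needed. ∎

### 3.3 Recommended tilt and the cost of certifying a moment

A larger growth order $r$ improves the exponent. Once $r\ge\nu/2$, however, $h_P(x,x)$ need not be $P$-integrable. The next result shows that, for exact samples, taking $r$ just below $\nu/2$ is optimal among all score-based diagnostics, whether or not they use a kernel.

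Fix an integer $j_0\ge D+3$. Choose $L$ so that $P_0$ satisfies Conditions 2.1 and 2.2 with $L_0,\dots,L_{j_0}\le L-1$. Let $\mathcal C'$ consist of the members of $\mathcal C_{\nu,\ell}$ that satisfy them with $L_0,\dots,L_{j_0}\le L$.

A *certificate* for $f$ is a collection of measurable functions $\Delta_P(x_1,\dots,x_n)$ that depend on $P$ only through $s_P$ in arbitrarily small neighborhoods of the $x_i$, and that satisfy

$$\Big|\frac1n\sum_{i=1}^nf(x_i)-Pf\Big|\le\Delta_P(x_1,\dots,x_n)\qquad\text{for all }P\in\mathcal C'\text{ and all }x_1,\dots,x_n.$$

This definition allows error bounds based on graph Stein discrepancies or on data-dependent bandwidths.

**Theorem 3.5** (Optimal certification rate). *Let $f$ be a moment function of order $q$ with $2q<\nu$, let $\delta>0$, and put*

$$\kappa=\min\Big\{\frac12,\ \frac{\nu+\ell-q}{\nu+D}\Big\}.$$

1. *For every certificate and independent $X_i\sim P_0$, we have $\Delta_{P_0}(X_1,\dots,X_n)\ge n^{-\kappa-\delta}$ with probability tending to one.*
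2. *For suitable $r<\nu/2$, $\tau$, $\gamma$ and $C$, the quantity $C\max\{S_P,S_P^\gamma\}$ from version (a) is a certificate. Along independent samples from any $P\in\mathcal C'$, it is $O(n^{-\kappa+\delta})$ in probability.*

**Proof.** See Appendix 6.5. ∎

For $\ell=1$, the sample moment converges at rate $n^{-1/2}$ as soon as $\nu>2q$. Certifying that exponent requires $\nu\ge2q+D-2$.

## 4 Cautionary example: a fixed bandwidth on Student's $t$

Kanagawa et al. [2022, Section 3.3] recommend kernels of the form

$$K(x,y)=w_1(x)w_1(y)\,\Phi(x-y)+w_2(x)w_2(y)\,(v^2+x\cdot y). \tag{5}$$

They observe that the linear term restores convergence control when $\Phi$ has light tails. We show that it does not restore the rate, even for the unperturbed target.

**Proposition 4.1.** *Let $\Phi\in C^2$ be nonconstant and positive definite, and let $w_1,w_2\in C^1$ with $w_2$ radial. Suppose that, for some $\alpha\in[0,D/2]$,*

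$$\int_{|x|\le R}|\Phi(x)|\,dx\le CR^{D-2\alpha}\qquad(R\ge1).$$

*Suppose that the diffusion KSD with kernel (5) and $m=\langle x\rangle^2\mathrm{Id}$ is consistent at $P_0$ and has growth order $r\in[q,\nu)$ there. Let $f(x)=(x_1^3-3x_1x_2^2)\langle x\rangle^{q-3}$. Then (1) can hold for $P_0$ and all $Q$ with $S_{P_0}(Q)\le1$ only if*

$$\gamma\le\frac{\nu-q}{\nu-r+1+\alpha}.$$

**Proof.** See Appendix 6.6. ∎

The hypothesis always holds with $\alpha=0$. It holds with $\alpha=1/2$ for the inverse multiquadric $\langle x\rangle^{-1}$, and with $\alpha=D/2$ for Matérn and exponentiated quadratic kernels. By contrast, the kernel (4) achieves every exponent below one for $P_0$ and this $f$, because $\ell$, $\lambda$ and $k$ may all be taken large.

For example, take $q=r=3$, $\nu=5$ and $D=20$, so that $Qf$ is a combination of third moments. A Matérn kernel in (5) has exponent at most $2/13$ on $P_0$, while (4) has exponents arbitrarily close to $1$.

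## 5 Conclusion

For the classes $\mathcal C_{\nu,\ell}$, we have found the optimal exponents with which a consistent local KSD can control one moment or the metric $d_{\mathcal F_q}$. For fixed $\nu$ and $\ell$ these exponents are of order $1/D$, and an explicit kernel approaches all of them.

Our results have three limitations. They concern exponents only: we do not show that the suprema are attained, and we do not track how the constants depend on $D$. Condition 2.1 makes the density comparable in all directions, which excludes products of univariate $t$-distributions. Finally, for consistent score-local families with no growth restriction, we only locate the optimal single-moment exponent between $1\wedge2(\nu+\ell-q)/D$ and $1\wedge2(\nu+\ell+1-q)/D$.

## 6 Proofs of main results

### 6.1 Discretizing a ball in the tail

Fix a moment function $f$. The limit of $R^{-q}f(R\,\cdot)$ is continuous, homogeneous and nonzero. After replacing $f$ by $-f$ if necessary, there is therefore a closed ball $B\subset\{1<|y|<2\}$ such that

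$$f\ge cR^q\quad\text{on }B_R:=RB\quad\text{for all large }R. \tag{6}$$

On $B_R$, the density $p_0$ is comparable to $R^{-\nu-D}$.

For a general family, write $\xi_P(x)=h_P(x,\cdot)$ and $\xi_0=\xi_{P_0}$. Then $\|\mu\xi_P\|^2=\iint h_P\,d\mu\,d\mu$ for every signed measure $\mu$ whose variation integrates $\|\xi_P\|$.

In Appendices 6.1–6.3, **we set $r=\nu$ when treating $\mathfrak D$**. With this convention, both cases satisfy

$$P_0\big[1_{B_R}\|\xi_0\|\big]\le CR^{r-\nu}. \tag{7}$$

For $\mathfrak S_r$ this follows from the growth bound, and for $\mathfrak D$ it follows from consistency.

**Lemma 6.1.** *For $R\ge1$ and an integer $N\ge1$, there is a positive measure $\mu$ carried by at most $N$ points of $B_R$ such that $\mathcal E=\mu-P_0|_{B_R}$ satisfies*

$$R^{-r}\|\mathcal E\xi_0\|+R^{-q}|\mathcal Ef|+|\mathcal E1|\le CR^{-\nu}N^{-1/2}. \tag{8}$$

*For a family in $\mathfrak S_r$, there is also a positive measure on $B_R$, carried by at most one point of each unit cube, that satisfies (8) with $R^{-D/2}$ in place of $N^{-1/2}$.*

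**Proof.** Consider the Hilbert-valued function $\Xi=(R^{-r}\xi_0,\,R^{-q}f,\,1)$. By (7), $I:=P_0[1_{B_R}\|\Xi\|]\le CR^{-\nu}$. Draw $Y_1,\dots,Y_N$ independently from $I^{-1}1_{B_R}\|\Xi\|P_0$ and put

$$\mu=\frac IN\sum_{i=1}^N\frac{\delta_{Y_i}}{\|\Xi(Y_i)\|}.$$

Then $\mu\Xi$ is an average of $N$ independent vectors of norm $I$ with mean $P_0[1_{B_R}\Xi]$. Hence $\mathbb E\|\mathcal E\Xi\|^2\le I^2/N$, and some realization satisfies (8).

For the second claim, the growth bound gives $\|\Xi\|\le C$ on $B_R$. Let $E_z$ range over the intersections of $B_R$ with unit cubes that have positive measure. Draw independent points $Y_z\sim P_0(\cdot\mid E_z)$ and put $\mu=\sum_zP_0(E_z)\delta_{Y_z}$. Then

$$\mathbb E\|\mathcal E\Xi\|^2\le C\sum_zP_0(E_z)^2\le CR^{-2\nu-D}.\qquad∎$$

### 6.2 Proof of Proposition 3.2

It suffices to construct probability measures $Q$ that integrate $f$ and $\|\xi_P\|$. By the strong law, the KSD and the moment of an independent sample from $Q$ converge to those of $Q$. This gives empirical measures after a change of constants.

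If $\gamma_*=1$, take $P=P_0$ and $Q=(1-t)P_0+t\delta_x$, where $f(x)\ne P_0f$. The KSD is $t\|\xi_0(x)\|$ and the moment error is $t|f(x)-P_0f|$, which proves the claim.

Now assume $\gamma_*<1$. Put $\lambda=\ell$ for $\mathfrak S_r$ and $\lambda=\ell+1$ for $\mathfrak D$. In both cases,

$$\gamma_*=\frac{\nu+\lambda-q}{\nu-r+D/2}.$$

Since $r\ge q$, the assumption $\gamma_*<1$ implies $\lambda<D/2$. Below, $R$ ranges over the sufficiently large powers of two, so the closed balls $B_R$ are disjoint.

**Step 1: A perturbation that the points do not see.** For each $R$ we construct a finitely supported measure $\mu_R$ on $B_R$ such that $\mathcal E_R=\mu_R-P_0|_{B_R}$ satisfies (8) with right side $CR^{-\nu-D/2}$. We also construct a smooth function $\phi_R$, supported in the interior of $B_R$, with

$$0\le\phi_R\le\eta,\qquad|\nabla^j\phi_R|\le C_j\eta R^{-\ell-1}\quad(j\ge1),\qquad P_0\phi_R\ge c\eta R^{-\nu-\lambda}. \tag{9}$$

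For $\mathfrak S_r$, take $\mu_R$ from the second part of Lemma 6.1. Let $\Psi$ be the map that Lemma 7.1 assigns to its atoms, with $M=1$. Fix a smooth $\Gamma:\mathbb R^D\to[0,1]$ that is supported in the interior of $B$ and equals $1$ on a smaller ball. Put

$$\phi_R(x)=\eta R^{-\ell}\,\Gamma\big(\Psi(x)/R\big). \tag{10}$$

Since $|\Psi(x)-x|\le1$, for large $R$ this function is supported in the interior of $B_R$ and equals $\eta R^{-\ell}$ on a set of volume at least $cR^D$. In any derivative of positive order, every term of the chain rule carries at least one factor $R^{-1}$. Thus (9) holds. Moreover, $\phi_R$ is *constant* near each atom.

For $\mathfrak D$, take $\mu_R$ from the first part of Lemma 6.1 with $N=\lfloor c_0R^D\rfloor$. Here $c_0$ is small enough that $B_R$ contains $2N$ unit cubes. At least $N$ of these cubes contain no atom. Fix a nonzero smooth bump with values in $[0,1]$ and compact support in $(0,1)^D$, and let $U_R$ be the sum of its translates to those cubes. Put $\phi_R=\eta R^{-\ell-1}U_R$. Then (9) holds, and $\phi_R$ *vanishes* near each atom.

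**Step 2: The target and its approximations.** Let $\phi=\sum_R\phi_R$, which satisfies (3). Define

$$P\propto e^{\phi}P_0,\qquad P^R\propto e^{\phi-\phi_R}P_0 .$$

Both belong to $\mathcal C_{\nu,\ell}$ by (9). Let $Q_R$ be the normalization of the positive measure

$$\widetilde Q_R=e^{\phi}P_0|_{B_R^c}+\mu_R=e^{\phi-\phi_R}P_0+\mathcal E_R .$$

The mass of $\widetilde Q_R$ tends to $P_0e^\phi\in[1,e]$, so normalization changes only the constants.

**Step 3: The KSD is small.** Near every point of $B_R^c$ and every atom of $\mu_R$, the function $\phi_R$ is constant in the first case and zero in the second. All perturbations vanish at the origin. Locality therefore gives $h_P(x,y)=h_{P^R}(x,y)$ for all such points $x,y$.

Similarly, $\phi-\phi_R$ vanishes on a neighborhood of $B_R$, so $h_{P^R}=h_{P_0}$ on $B_R\times B_R$. Consistency at $P^R$ gives $P^R\xi_{P^R}=0$. Hence

$$\|\widetilde Q_R\xi_P\|=\|\widetilde Q_R\xi_{P^R}\|=\|\mathcal E_R\xi_{P^R}\|=\|\mathcal E_R\xi_0\|\le CR^{-(\nu-r+D/2)}. \tag{11}$$

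**Step 4: The moment error is large.** Let $\bar f=f-Pf$, so that $P_0[e^\phi\bar f]=0$. By (6), $\bar f\ge cR^q$ on $B_R$ for large $R$. Using $e^{\phi_R}-1\ge\phi_R$, (8) and (9), we obtain

$$\widetilde Q_R\bar f=\mathcal E_R\bar f-P_0\big[(e^{\phi_R}-1)\bar f\big]\le CR^{q-\nu-D/2}-c\eta R^{q-\nu-\lambda}.$$

Because $\lambda<D/2$, this gives $|Q_Rf-Pf|\ge c\eta R^{-(\nu+\lambda-q)}$ for large $R$.

Given a small $\varepsilon$, use (11) to choose a power of two $R$ comparable to $\varepsilon^{-1/(\nu-r+D/2)}$ with $S_P(Q_R)\le\varepsilon/2$. The moment error is then at least $c\,\varepsilon^{\gamma_*}$. ∎

### 6.3 Proof of Proposition 3.3

We give one construction for each term of the minimum. The term $1$ follows from the mixture $(1-t)P_0+t\delta_x$, as above.

For the other two terms, apply the first part of Lemma 6.1 with $f=\langle x\rangle^q$, and let $Q$ be the normalization of $P_0+\mathcal E$. If $N$ is large, then

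$$S_{P_0}(Q)\le CR^{r-\nu}N^{-1/2}.$$

Any $F$ that is supported in $B_R$ and vanishes at the atoms satisfies $QF=0$.

For the tail term, take $N=\lfloor c_0R^D\rfloor$ and $F=cR^{q-1}U_R$, with $U_R$ as in Appendix 6.2. For small $c$ we have $F\in\mathcal F_q^{3,1}$. Thus

$$d_{\mathcal F_q}(P_0,Q)\ge P_0F\ge cR^{-(\nu+1-q)},\qquad S_{P_0}(Q)\le CR^{-(\nu-r+D/2)}.$$

For the term $6/D$, fix $R$ and let $N$ grow. The ball $B_R$ contains $2N$ disjoint cubes of side $\delta=cN^{-1/D}$, and at least $N$ of them contain no atom. Let $F$ be a sum of rescaled bumps of height $c'\delta^3$ in those cubes. For small $c'$ we have $F\in\mathcal F_q^{3,1}$. Thus $d_{\mathcal F_q}(P_0,Q)\ge cN^{-3/D}$, while $S_{P_0}(Q)\le CN^{-1/2}$.

Choosing $R$ in the first construction, or $N$ in the second, as a function of $\varepsilon$ completes the proof. ∎

### 6.4 Proof of Proposition 3.4

We treat both versions together. Put $\pi=\rho p$, which equals $p$ in version (a) and is a multiple of $p_0$ in version (b). Then

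$$T_Pg=p^{-1}\nabla\cdot\big(\pi\langle x\rangle^2g\big).$$

For $j\ge0$, write $R=2^j$ and $x_R=(R,0,\dots,0)$. Define

$$A_0(z)=\{|y|\le z\},\qquad A_j(z)=\{1/z\le|y|\le z\}\quad(j\ge1).$$

The rescaled window $\chi_j(R\,\cdot)$ equals $1$ on $A_j(4)$ and is supported in $A_j(8)$. The functions

$$\theta_0=\vartheta,\qquad\theta_j=\vartheta(2^{-j}\cdot)-\vartheta(2^{1-j}\cdot)\quad(j\ge1)$$

sum to one, and $\theta_j(R\,\cdot)$ is supported in $A_j(2)$. We write $\|\cdot\|_a$ for the Hölder norms of Appendix 7.2.

**Step 1: Elementary properties.** Since $D\ge2$, any two points of $A_j(8)$ are joined within it by a path of bounded length. Condition 2.1 therefore shows that $p(Ry)$ is comparable to $p(x_R)$ on $A_j(8)$. Integrating Condition 2.2 along rays then gives

$$p(x)\le C\,(R/|x|)^{\nu+D}\,p(x_R)\qquad(|x|\ge R). \tag{12}$$

The case $R=1$ yields $p(x)\le Cp(0)\langle x\rangle^{-\nu-D}$. Also $p(0)\le C$, because $p$ is comparable to $p(0)$ on the unit ball. Consequently $P\langle x\rangle^q\le C$ and $\rho\ge c$. Condition 2.1 also bounds $\rho$ from above on each fixed ball.

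The RKHS $\mathcal G$ of $K\,\mathrm{Id}$ consists of the fields

$$g(x)=\langle x\rangle^{r-2}Wx+\sum_{j\ge0}2^{j(r-1)}\chi_j(x)\,v_j(x/2^j), \tag{13}$$

where $W$ is a matrix. The squared norm is comparable to the infimum of $\|W\|_F^2+\sum_j\|v_j\|_{H^\tau}^2$ over such representations.

Since $\tau>D/2+1$, Sobolev embedding shows that fields in the unit ball satisfy $|g|\le C\langle x\rangle^{r-1}$ and $|\nabla g|\le C\langle x\rangle^{r-2}$. Hence $h_P(x,x)^{1/2}\le C\rho(x)\langle x\rangle^r$, which is $P$-integrable. The flux of $\pi\langle x\rangle^2g$ through the sphere of radius $R$ is $O(R^{r-\nu})$, so $PT_Pg=0$. Both versions are therefore consistent. The stated locality properties follow from the formula for $T_P$.

Choose $t\in(\tau-1,\tau)$, $\nu'\in(r,\nu)$ and $\gamma'$ such that

$$\gamma<\gamma'<\min\Big\{1,\ \frac kt,\ \frac{\nu'+\lambda-q}{\nu'-r+t}\Big\}\qquad\text{and}\qquad a:=\gamma't\notin\mathbb Z. \tag{14}$$

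Until the end of Step 5, assume $S_P(Q)\le\varepsilon$ with $0<\varepsilon\le1$, and put $\Lambda=1+\log(1/\varepsilon)$.

**Step 2: The tails of $Q$.** We sharpen the coercive-function argument of Gorham and Mackey [2017] and Kanagawa et al. [2022] by letting the function depend on $\varepsilon$. Define

$$\zeta=\big(1+\varepsilon\langle x\rangle^{\nu'-r}\big)^{-1},\qquad\psi=\langle x\rangle^{\nu'}\zeta,\qquad g=-\psi\,\langle x\rangle^{-2}x.$$

Then

$$\varepsilon g=-\langle x\rangle^{r-2}x+\sum_{j\ge0}\theta_j\,\zeta\,\langle x\rangle^{r-2}x.$$

We have $|\nabla^i\zeta|\le C_i\zeta\langle x\rangle^{-i}$ uniformly in $\varepsilon$. By (13), the $j$-th summand thus has RKHS norm at most $C(1+\varepsilon2^{j(\nu'-r)})^{-1}$. Summing over $j$ gives $\varepsilon\|g\|_{\mathcal G}\le C\Lambda$, and so $QT_Pg\le C\Lambda$.

On the other hand, $x\cdot\nabla\log\psi\le\nu'$, and $\pi$ satisfies Condition 2.2 in both versions. Hence

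$$T_Pg=\rho\psi\big(-x\cdot\nabla\log\pi-D-x\cdot\nabla\log\psi\big)\ge\rho\psi\big(\nu-\nu'-C\langle x\rangle^{-1}\big)\ge c\psi-C. \tag{15}$$

It follows that $Q\psi\le C\Lambda$.

Let $J\ge0$ be the largest integer with $\varepsilon2^{J(\nu'-r)}\le1$, so that $J+1\le C\Lambda$. For $j\le J$ we have $\psi\ge cR^{\nu'}$ on $RA_j(4)$. For $|x|\ge2^J$ we have $\psi\ge c\langle x\rangle^r/\varepsilon$. Since $q\le r$, we conclude that

$$Q\big(RA_j(4)\big)\le C\Lambda R^{-\nu'}\quad(j\le J),\qquad Q\big[\langle x\rangle^q1_{\{|x|\ge2^J\}}\big]\le C\Lambda\varepsilon. \tag{16}$$

**Step 3: Splitting the test function.** Let $f\in\mathcal F_q^{k,\lambda}$ and $\bar f=f-Pf$. Then $|\bar f|\le C\langle x\rangle^q$. Fix a nonzero smooth radial function $\beta\ge0$ supported in $\{1<|y|<2\}$, and define

$$\beta_j=\frac{\beta(2^{-j}\cdot)}{P\beta(2^{-j}\cdot)},\qquad c_j=P\big[(1-\vartheta(2^{-j}\cdot))\bar f\big],\qquad F_j=\theta_j\bar f+c_j\beta_j-c_{j-1}\beta_{j-1}.$$

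The last term is omitted when $j=0$. By construction, $PF_j=0$.

By (12), $|c_j|\le CR^{q+D}p(x_R)$, whereas $P\beta(\cdot/R)\ge cR^Dp(x_R)$. Thus $c_j\beta_j$ equals $\beta(\cdot/R)$ times a scalar of size at most $CR^q$. It follows that $u_j=R^{-q}F_j(R\,\cdot)$ is supported in $A_j(2)$ and satisfies

$$\|u_j\|_i\le CR^{(i-\lambda)_+}\qquad(i=0,\dots,k). \tag{17}$$

The partial sums telescope to $\sum_{j\le J}F_j=\vartheta(2^{-J}\cdot)\bar f+c_J\beta_J$. By (16),

$$\Big|Q\bar f-\sum_{j\le J}QF_j\Big|\le C\Lambda\varepsilon. \tag{18}$$

**Step 4: Solving the Stein equation on one shell.** On $A_j(8)$, define

$$\tilde p(y)=\frac{p(Ry)}{p(x_R)},\qquad\tilde\pi(y)=\frac{\pi(Ry)\,\langle Ry\rangle^2}{\pi(x_R)\,R^2}.$$

These functions are bounded above and below and have bounded gradients. Condition 2.1 gives $|\nabla^i\log\tilde p|\le CR^{(i-\ell-1)_+}$. The map $i\mapsto(i-\ell-1)_+$ is superadditive, so the chain rule gives the same bound for $\nabla^i\tilde p$ and $\nabla^i(1/\tilde p)$. Therefore

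$$|\nabla^i\tilde p|\le CR^{(i-\lambda)_+},\qquad|\nabla^i(1/\tilde\pi)|\le CR^{(i-1-\lambda)_+}. \tag{19}$$

The first inequality uses $\lambda\le\ell+1$. The second uses $\lambda\le\ell$ in version (a). In version (b), all derivatives of $1/\tilde\pi$ are bounded uniformly in $R$, and this is the source of that version's better exponent.

The function $w=\tilde p\,u_j$ has integral zero. By (17), (19) and Leibniz's rule, $\|w\|_i\le CR^{(i-\lambda)_+}$ for integers $i\le\lceil a\rceil\le k$. Since $\lambda$ is an integer, interpolation between consecutive integers gives $\|w\|_a\le CR^{(a-\lambda)_+}$.

Lemma 7.2 now provides a field $V$, supported in $A_j(3)$, with

$$\nabla\cdot V=w,\qquad\|V\|_0\le C,\qquad\|V\|_{a+1}\le CR^{(a-\lambda)_+}.$$

Set $v=V/\tilde\pi$. Apply the product inequality (22) to $V$ and $\chi_j(R\,\cdot)/\tilde\pi$, and interpolate the second bound in (19). This gives

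$$\|v\|_{a+1}\le CR^{(a-\lambda)_+}. \tag{20}$$

For any $C^1$ field $z$ supported in $A_j(4)$, put $g_z(x)=\rho(x_R)^{-1}R^{q-1}z(x/R)$. A change of variables, the representation (13) and the bound $\rho\ge c$ give

$$T_Pg_z(Ry)=R^q\,\frac{\nabla\cdot(\tilde\pi z)(y)}{\tilde p(y)},\qquad\|g_z\|_{\mathcal G}\le CR^{q-r}\|z\|_{H^\tau}, \tag{21}$$

where the second statement applies when $z\in H^\tau$. In particular, $T_Pg_v=F_j$.

**Step 5: Smoothing and summing.** For $0<\delta\le1$, let $v^\delta$ be the smoothed field from (23). It is supported in $A_j(4)$. Write

$$QF_j=QT_Pg_{v-v^\delta}+QT_Pg_{v^\delta}.$$

Bound the first term by the supremum of its integrand times $Q(RA_j(4))$, and the second by $\varepsilon\|g_{v^\delta}\|_{\mathcal G}$. For $j\le J$, the estimates (16), (20), (21) and (23) give

$$|QF_j|\le C\Lambda\,R^{q+(a-\lambda)_+}\big(\delta^aR^{-\nu'}+\delta^{a-t}\varepsilon R^{-r}\big).$$

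Choose $\delta=(\varepsilon R^{\nu'-r})^{1/t}$, which is at most one because $j\le J$. Then

$$|QF_j|\le C\Lambda\,\varepsilon^{\gamma'}R^{E},\qquad E=q-\nu'+(a-\lambda)_++\gamma'(\nu'-r).$$

If $a\le\lambda$, then $E\le q-r\le0$. If $a>\lambda$, then $E=\gamma'(\nu'-r+t)-(\nu'+\lambda-q)$, which is negative by (14). Summing over $j\le J$ and using (18), we obtain

$$|Qf-Pf|\le C\Lambda^2\varepsilon^{\gamma'}\le C\varepsilon^\gamma.$$

This proves the claim when $0<S_P(Q)\le1$. Letting $\varepsilon\downarrow0$ covers $S_P(Q)=0$.

Finally, the computation (15) with $\psi=\langle x\rangle^r$ applies to the field $g=-\langle x\rangle^{r-2}x\in\mathcal G$. It gives $Q\langle x\rangle^r\le C(1+S_P(Q))$ for every $Q$ under consideration. This covers the case $S_P(Q)>1$. Only derivatives of $\log p$ of order at most $\lceil\tau\rceil+1$ have been used. ∎

### 6.5 Proof of Theorem 3.5

**Part 1.** The function $f$ is nonconstant and has finite variance under $P_0$. By the central limit theorem, the error of the sample average exceeds $n^{-1/2-\delta}$ with probability tending to one. This settles the case $\kappa=1/2$.

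Suppose $\kappa<1/2$, and put $R=n^{(1+\delta)/(\nu+D)}$. Each unit cube that meets $B_R$ has $P_0$-mass at most $Cn^{-1-\delta}$. The probability that some such cube contains more than $M$ sample points is therefore at most $CR^D(Cn^{-\delta})^{M+1}$. This tends to zero for a sufficiently large fixed $M$.

Outside this event, apply Lemma 7.1 to the sample points in $B_R$. Define $\phi_R$ by (10), and let $P\propto e^{\phi_R}P_0$. For a small fixed $\eta$, the bounds (9) give $P\in\mathcal C'$. The scores of $P$ and $P_0$ agree near every sample point, so $\Delta_P=\Delta_{P_0}$ on this sample. The certificate is valid for both targets. Hence, by (6) and (9),

$$2\Delta_{P_0}\ge Pf-P_0f=\frac{P_0\big[(e^{\phi_R}-1)(f-P_0f)\big]}{P_0e^{\phi_R}}\ge cR^{-(\nu+\ell-q)}=c\,n^{-(1+\delta)\kappa}.$$

Since $(1+\delta)\kappa<\kappa+\delta$, the claim follows.

**Part 2.** Use version (a) with $q\le r<\nu/2$, $D/2+1<\tau\le D/2+2$, $\lambda=\ell$ and $k>\tau$. As $\lceil\tau\rceil+1\le j_0$, the constant in Proposition 3.4 is uniform over $\mathcal C'$. The resulting bound is therefore a certificate.

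For the empirical measure $Q_n$ of an independent sample from $P$,

$$\mathbb E\,S_P(Q_n)^2=\frac1n\int h_P(x,x)\,dP(x)\le\frac Cn,$$

because $2r<\nu$. The certificate is thus $O(n^{-\gamma/2})$ in probability. As $r\uparrow\nu/2$ and $\tau\downarrow D/2+1$, the upper limit on $\gamma$ in Proposition 3.4 tends to $2\kappa$. ∎

### 6.6 Proof of Proposition 4.1

Since $\nabla\Phi(0)=0$, the Stein kernel satisfies

$$h_{P_0}(x,x)\ge-\mathrm{tr}\,\nabla^2\Phi(0)\,\langle x\rangle^4w_1(x)^2 .$$

The trace is negative because $\Phi$ is positive definite and nonconstant. The growth assumption therefore forces $|w_1|\le C\langle x\rangle^{r-2}$.

Let $Y(y)=y_1^3-3y_1y_2^2$, a homogeneous harmonic polynomial of degree three. On every centered sphere, it is orthogonal to all polynomials of degree at most two. Take the radial bump $\beta$ of Appendix 6.4, scaled so that $|\beta Y|\le1$. Put

$$\omega_R=(\beta Y)(\cdot/R),\qquad Q=(1+\omega_R)P_0 .$$

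Then $Q$ is a probability measure. Since $\omega_Rf\ge0$,

$$Qf-P_0f=P_0[\omega_Rf]\ge cR^{-(\nu-q)}.$$

Consistency and integration by parts give

$$QT_{P_0}g=P_0[\omega_RT_{P_0}g]=-P_0\big[\langle x\rangle^2g\cdot\nabla\omega_R\big].$$

A field in the RKHS of the linear term of (5) is $w_2$ times an affine map. Its image under $T_{P_0}$ is a sum of radial functions times polynomials of degree at most two. That term therefore contributes nothing to the KSD, and

$$S_{P_0}(Q)^2=\iint\Phi(x-y)\,z(x)\cdot z(y)\,dx\,dy,\qquad z=p_0\langle x\rangle^2w_1\nabla\omega_R .$$

The field $z$ is supported in $\{|x|\le2R\}$ and satisfies $|z|\le CR^{r-1-\nu-D}$. Hence

$$S_{P_0}(Q)^2\le CR^{2(r-1-\nu-D)}\,R^D\,R^{D-2\alpha}=CR^{-2(\nu-r+1+\alpha)}.$$

Letting $R\to\infty$ proves the claim. ∎

## 7 Auxiliary results

### 7.1 A map that is flat near prescribed points

**Lemma 7.1.** *Let $X\subset\mathbb R^D$ be a finite set with at most $M$ points in each unit cube. There is a smooth map $\Psi:\mathbb R^D\to\mathbb R^D$ that is constant near each point of $X$ and satisfies*

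$$|\Psi(x)-x|\le1,\qquad|\nabla^j\Psi(x)|\le C_{j,M,D}\quad(j\ge1).$$

The constants do not depend on how close the points are to one another.

**Proof.** Group the unit cubes by the residue of their corner modulo $4$. This lets us split $X$ into $N=4^DM$ sets $X_1,\dots,X_N$ such that distinct points of the same set are at distance at least $3$. Fix a smooth function $\omega:\mathbb R^D\to[0,1]$ that equals $1$ near the origin and is supported in the ball of radius $1/N$.

Let $\Psi_0$ be the identity, and define $\Psi_i=\Theta_i\circ\Psi_{i-1}$, where

$$\Theta_i(y)=y-\sum_{x\in X_i}\omega\big(y-\Psi_{i-1}(x)\big)\,\big(y-\Psi_{i-1}(x)\big).$$

Suppose that $\Psi_{i-1}$ moves each point by at most $(i-1)/N$. Then the centers $\Psi_{i-1}(x)$, $x\in X_i$, are at mutual distance at least $1$, so the summands have disjoint supports. Thus $\Theta_i$ moves each point by at most $1/N$, which continues the induction. Its derivatives of positive order are bounded independently of $X$.

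The map $\Theta_i$ is constant near each center. Hence $\Psi_i$ is constant near each point of $X_i$, and later compositions preserve this property. Take $\Psi=\Psi_N$. The derivative bounds follow from the chain rule. ∎

### 7.2 Results from previous work

Let $\|\cdot\|_a$ be the $C^a(\mathbb R^D)$ norm, so that $\|\cdot\|_0$ is the supremum norm. We use the following standard facts for functions supported in a fixed ball [Hörmander, 1976, Appendix A].

First, the norms satisfy the interpolation inequality $\|u\|_{(1-s)a_0+sa_1}\le C\|u\|_{a_0}^{1-s}\|u\|_{a_1}^s$ for $s\in[0,1]$. Second, products satisfy

$$\|uv\|_a\le C\big(\|u\|_a\|v\|_0+\|u\|_0\|v\|_a\big). \tag{22}$$

Third, let $0<a<t$ and $t+1>\tau$. Fix a smooth function of integral one, supported in the ball of radius $1/12$, whose moments of orders $1,\dots,\lceil t\rceil+1$ vanish. Let $v^\delta$ be the convolution of $v$ with its dilation to scale $\delta\in(0,1]$. Then

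$$\|v-v^\delta\|_1\le C\delta^a\|v\|_{a+1},\qquad\|v^\delta\|_{H^\tau}\le C\|v^\delta\|_{t+1}\le C\delta^{a-t}\|v\|_{a+1}. \tag{23}$$

The middle inequality is the embedding of compactly supported $C^{t+1}$ functions into $H^\tau$.

The last lemma is a Hölder-space form of the classical solvability of the divergence equation [Bogovskiĭ, 1979]. We include a derivation of the precise form used above.

**Lemma 7.2.** *Let $D\ge2$, and let $a>0$ be a noninteger. Suppose that $w\in C^a$ is supported in $A_j(2)$ and has integral zero. There is a field $V$, supported in $A_j(3)$, such that*

$$\nabla\cdot V=w,\qquad\|V\|_0\le C\|w\|_0,\qquad\|V\|_{a+1}\le C\|w\|_a .$$

**Proof.** Let $V_1$ be the gradient of the Newtonian potential of $w$. Then $\nabla\cdot V_1=w$ and $\|V_1\|_0\le C\|w\|_0$. Let $\omega$ be a smooth cutoff that equals $1$ near $A_j(2)$ and is supported in the interior of $A_j(3)$. The interior Schauder estimate for Poisson's equation gives $\|\omega V_1\|_{a+1}\le C\|w\|_a$ [Gilbarg and Trudinger, 2001, Chapter 4].

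We have $\nabla\cdot(\omega V_1)=w+w'$, where $w'=\nabla\omega\cdot V_1$ has integral zero. The support of $\nabla\omega$ is at positive distance from that of $w$. Hence $\|w'\|_n\le C_n\|w\|_0$ for every integer $n$.

The interior of $A_j(3)$ is connected, so the support of $\omega$ can be covered by finitely many open cubes inside it whose union is connected. Use a partition of unity, and transfer mass through fixed bumps in the overlaps. This writes $w'$ as a sum of functions of integral zero, each supported in one cube. In a cube, integrating one coordinate at a time expresses such a function as the divergence of a compactly supported field, as in the Poincaré lemma with compact supports.

These operations are linear and bounded in every $C^n$ norm. They yield a field $V_2$, supported in $A_j(3)$, with $\nabla\cdot V_2=w'$ and $\|V_2\|_n\le C_n\|w\|_0$. Take $V=\omega V_1-V_2$. ∎
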